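# A SHORT PROOF OF THE CONN–CORNUÉJOLS OPTIMALITY CONDITIONS FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn and Cornuéjols characterized the minimizers of the condensed dual of the uncapacitated facility location problem by the existence of certain bounded multipliers. This note gives a short, self-contained proof of their theorem. The multipliers of the facilities are found one at a time, using the connectedness of an interval. The problem then splits into one convex function of a single variable per client, and the remaining conditions say that each of these functions is at its minimum. Degenerate points need no separate treatment, and no duality theorem, separation theorem or projection is used.

## 1. Statement of the Problem

Let $I=\{1,\dots,m\}$ be a set of clients and $J=\{1,\dots,n\}$ a set of sites. Opening a facility at site $j$ costs $f_j$, and serving client $i$ from it earns $c_{ij}$. The uncapacitated facility location problem asks which facilities to open, and how to serve all clients from them, so that the net profit is greatest. The dual of its strong linear programming relaxation reduces to the *condensed dual*

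$$\underset{u\in\mathbb R^m}{\text{Min}}\quad F(u)=\sum_{i\in I}u_i+\sum_{j\in J}S_j^+(u), \tag{1.1}$$

where $a^+=\max(0,a)$ and

$$S_j(u)=\sum_{i\in I}(c_{ij}-u_i)^+-f_j. \tag{1.2}$$

For this reduction see Spielberg [11] and Erlenkotter [4]. We shall need only the formulas (1.1) and (1.2), in which the data may be any real numbers. Note that each $S_j$ is convex and continuous.

Conn and Cornuéjols [2, Theorem 2.1] gave necessary and sufficient conditions for a point to solve (1.1), and built a projection algorithm on them. Our purpose is to prove that theorem more simply. Section 2 states it and explains the idea. Section 3 gives the complete proof. Section 4 compares it with other proofs, and Section 5 indicates an extension.

The tools have a history in minimax theory. Our one lemma is essentially the two-function case of the theorem of the alternative of Fan, Glicksberg and Hoffman [5], and we prove it in full. Treating two functions first and then using induction goes back at least to Kneser [8]. The use of the connectedness of a segment is familiar from elementary minimax proofs such as Komiya's [9]. The interpretation of the multipliers as fractional facility openings is in [2]. What we add is the observation that these devices need only be applied to the outer positive parts in (1.1), after which the theorem can be read off from slopes in one variable.

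## 2. Motivation and Theory

Fix $u^*\in\mathbb R^m$. We use the index sets of [2], all taken at $u^*$. Let $J^+$, $J^o$ and $J^-$ consist of those $j$ for which $S_j(u^*)$ is positive, zero and negative, respectively, and let

$$J_i^+=\{j\in J^+: c_{ij}=u_i^*\},\qquad J_i^o=\{j\in J^o: c_{ij}=u_i^*\},$$

$$I^o=\{i\in I: J_i^+\cup J_i^o\neq\emptyset\}.$$

Let $s^j\in\mathbb R^m$, written $\tilde\nabla S_j(u^*)$ in [2], have components

$$s_i^j=\begin{cases}-1&\text{if } c_{ij}\ge u_i^*,\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

Write $e_i$ for the $i$th unit vector and $e$ for the vector of ones. The *base gradient* at $u^*$ is

$$g=e+\sum_{j\in J^+}s^j.$$

**Theorem 2.1** (Conn and Cornuéjols). *The point $u^*$ minimizes $F$ if and only if there are real numbers $\lambda_j$, $j\in J^o$, and $\mu_i$, $i\in I^o$, satisfying*

$$g=\sum_{j\in J^o}\lambda_j s^j-\sum_{i\in I^o}\mu_i e_i, \tag{2.1}$$

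$$-1\le\lambda_j\le0\qquad\text{for } j\in J^o, \tag{2.2}$$

$$0\le\mu_i\le|J_i^+|-\sum_{j\in J_i^o}\lambda_j\qquad\text{for } i\in I^o. \tag{2.3}$$

The idea of the proof is that the clients interact in $F$ only through the outer positive parts. Suppose we replace these by fixed weights $x\in[0,1]^n$, obtaining

$$L_x(u)=\sum_{i\in I}u_i+\sum_{j\in J}x_jS_j(u).$$

Then the variables separate:

$$L_x(u)=\sum_{i\in I}h_i(u_i)-\sum_{j\in J}f_jx_j,\qquad h_i(t)=t+\sum_{j\in J}x_j(c_{ij}-t)^+. \tag{2.4}$$

We shall see that the weights can be chosen without lowering the minimum. The $\lambda_j$ are then weights with their signs reversed, $-\mu_i$ is the left slope of $h_i$ at $u_i^*$, and the upper bound in (2.3) is the jump in slope there.

As an illustration, take the example of [2, Section 2]:

$$(c_{ij})=\begin{pmatrix}2&4&1\\3&1&4\\4&4&5\end{pmatrix},\qquad (f_j)=(2,1,3),\qquad u^*=(1,2,4)^T.$$

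Here $F(u^*)=9$, $J^+=\{2\}$ and $J^o=I^o=\{1,3\}$. The point is degenerate, since $s^1=s^3$. For $x=(0,1,1)$, the functions $h_1,h_2,h_3$ attain their minima $4,4,5$ on the intervals $[1,4]$, $[1,4]$, $[4,5]$. Hence $F\ge L_x\ge 4+4+5-4=9$, and $u^*$ is optimal. The left slopes at $u^*$ are $-1,0,-1$, so the multipliers are $\lambda_1=0$, $\lambda_3=-1$ and $\mu_1=\mu_3=1$.

## 3. Proof of Theorem 2.1

We need one lemma, which removes a single positive part.

**Lemma 3.1.** *Let $G$ and $S$ be continuous convex functions on $\mathbb R^m$ with $G+S^+\ge0$ everywhere. Then there is a number $t\in[0,1]$ with $G+tS\ge0$ everywhere.*

**Proof:** Suppose not. Then the two open sets

$$A=\{t\in\mathbb R: G(u)+tS(u)<0\text{ for some } u \text{ with } S(u)\ge0\},$$

$$B=\{t\in\mathbb R: G(v)+tS(v)<0\text{ for some } v \text{ with } S(v)\le0\}$$

cover $[0,1]$. Neither covers it alone, since the hypothesis gives $1\notin A$ and $0\notin B$. By connectedness, some $t\in[0,1]$ lies in both. Take corresponding points $u$ and $v$. By continuity, $S(w)=0$ at some point $w$ of the segment joining them. The convex function $G+tS$ is negative at $u$ and $v$, and hence at $w$. But its value at $w$ is $G(w)+S^+(w)\ge0$, a contradiction. □

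**Proof of Theorem 2.1.** For $x\in[0,1]^n$ we have $x_jS_j\le S_j^+$, and so $L_x\le F$. We first show that $u^*$ minimizes $F$ if and only if some $x\in[0,1]^n$ satisfies

(i) $L_x(u^*)=F(u^*)$, and

(ii) $u^*$ minimizes $L_x$.

If (i) and (ii) hold, then $F(u)\ge L_x(u)\ge L_x(u^*)=F(u^*)$ for all $u$. Conversely, if $u^*$ minimizes $F$, then

$$\sum_{i\in I}u_i+S_1^+(u)+\dots+S_n^+(u)-F(u^*)\ge0\qquad\text{for all } u.$$

By Lemma 3.1 we can preserve this inequality while replacing $S_1^+$ by some $x_1S_1$, then $S_2^+$ by some $x_2S_2$, and so on, with each $x_j\in[0,1]$. At each step $G$ is the sum of all the other terms, which is convex because the weights already chosen are nonnegative. After $n$ steps, $L_x(u)\ge F(u^*)\ge L_x(u^*)$ for all $u$. This gives (i) and (ii).

It remains to write these two conditions out. Comparing $L_x(u^*)$ with $F(u^*)$ term by term, we see that the $x\in[0,1]^n$ satisfying (i) are exactly those of the form

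$$x_j=1\ \text{ on } J^+,\qquad x_j=0\ \text{ on } J^-,\qquad x_j=-\lambda_j\ \text{ on } J^o,$$

with $\lambda$ as in (2.2).

For such an $x$, denote the left and right slopes of $h_i$ at $u_i^*$ by $-\mu_i$ and $-\mu_i+b_i$. At $t=u_i^*$ the function $(c_{ij}-t)^+$ has left slope $s_i^j$, and its slope jumps by $1$ if $c_{ij}=u_i^*$ and by $0$ otherwise. Therefore

$$-\sum_{i\in I}\mu_ie_i=e+\sum_{j\in J}x_js^j=g-\sum_{j\in J^o}\lambda_js^j, \tag{3.1}$$

$$b_i=\sum_{j:\,c_{ij}=u_i^*}x_j=|J_i^+|-\sum_{j\in J_i^o}\lambda_j. \tag{3.2}$$

A convex function of one variable is minimized exactly where its left slope is at most $0$ and its right slope is at least $0$. So, by (2.4), condition (ii) says that $0\le\mu_i\le b_i$ for all $i\in I$. For $i\notin I^o$ we have $b_i=0$. Thus (ii) holds if and only if the vector $\mu$ determined by (3.1) vanishes outside $I^o$, which is (2.1), and satisfies $0\le\mu_i\le b_i$ on $I^o$, which is (2.3). □

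## 4. Relationship with Other Proofs

The proof in [2] derives necessity from five descent lemmas involving four kinds of orthogonal projector. Four of the lemmas assume that the active gradients are linearly independent, an assumption justified there by an appeal to perturbation. Sufficiency is then obtained by cases, according to the activity dropped and the sign of the step. In Section 3, sufficiency is one chain of inequalities and linear independence plays no role. The longer argument does have a benefit that ours lacks, since it supplies the descent directions used by the algorithm of [2].

We know of no other published proof devoted to this theorem. There are, however, three standard routes to it, and they are the fairer comparison.

(a) *Linear programming duality.* One can restore the $mn$ assignment variables, apply strong duality and complementary slackness, and eliminate those variables again. The correspondence is indicated at the end of [2, Section 2]. The existence of the multipliers is then contained in the duality theorem. A complete proof must add a proof of that theorem, either through Farkas' lemma (Dax [3], Kager [7]) or directly (Forsgren and Wright [6]).

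(b) *Subdifferential calculus.* One can expand the condition $0\in\partial F(u^*)$ by the rules for sums and maxima of convex functions. Collecting terms requires the same computation as (3.1) and (3.2). The existence of the multipliers is now contained in the two rules, which are customarily derived from a separation theorem. See Rockafellar [10] for this theory.

(c) *Least squares.* One can minimize the norm of the residual of (2.1) subject to (2.2) and (2.3). This is suggested, without proof, for degenerate points in [2, Section 4], following Busovaca [1]. To complete it, one computes the derivative of $F$ in every direction and identifies it with the support function of the set of residuals. One then takes the point of this compact convex set nearest the origin, and derives the inequality showing that its negative, if nonzero, is a descent direction.

Routes (a) and (b) are brief if their general theorems are quoted. Section 3 replaces those theorems by the few lines of Lemma 3.1, which involve no calculation. Unlike (c), it needs neither compactness in several dimensions nor a local expansion of $F$. The only slopes ever computed are those of the functions $h_i$.

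## 5. Extensions

The proof of Lemma 3.1 never leaves the segment joining $u$ and $v$, so the lemma holds on any convex subset of a Euclidean space. This accommodates the sign-restricted variables that arise from side constraints. For example, with demands $d_i$ and capacities $q_j$, the condensed dual of [2, Section 7] minimizes $\sum_i u_i+\sum_j S_j^+(u,v)$ over $u\in\mathbb R^m$ and $v\ge0$, where

$$S_j(u,v)=\sum_{i\in I}(c_{ij}-u_i-d_iv_j)^++q_jv_j-f_j.$$

Let the real number $z$ be a lower bound for this objective. As before, we may replace each $S_j^+$ by some $x_jS_j$, $0\le x_j\le1$, and keep the bound. The variables no longer separate, but each $x_j(c_{ij}-u_i-d_iv_j)^+$ is itself the positive part of an affine function. The lemma replaces these terms in turn by $y_{ij}(c_{ij}-u_i-d_iv_j)$ with $0\le y_{ij}\le x_j$. Hence, for all $u$ and all $v\ge0$,

$$\sum_{i,j}c_{ij}y_{ij}-\sum_jf_jx_j+\sum_iu_i\Big(1-\sum_jy_{ij}\Big)+\sum_jv_j\Big(q_jx_j-\sum_id_iy_{ij}\Big)\ge z.$$

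The coefficient of each $u_i$ must vanish, and that of each $v_j$ must be nonnegative. So $(x,y)$ is a fractional solution that serves every client, respects the capacities and has profit at least $z$. This recovers the familiar strong duality statement for the capacitated relaxation from the same lemma.
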